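# When Equal Attrition Rates Can Be Trusted in Randomly Perturbed Populations, and How Far

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experimenters often take equal attrition rates as a license to compare the units that remain. The license rests on stability, the assumption that effects do not cancel exactly. In a finite sample, however, a near cancellation is as harmful as an exact one. This study asks how often the license is false when nobody has tuned the parameters. I consider two-arm experiments with any causal graph, any attrition mechanism, and any number of independent Gaussian disturbances whose means are perturbed at random by a fixed amount. A license is false when the response rates are bounded away from zero and differ by at most $\delta$, yet the complete-case contrast is biased for the effect among respondents. For a class of bounded outcomes, false licenses become uniformly rare as $\delta\to0$ if and only if the class is uniformly noise stable. With $\ell=\log(1/\delta)/\log\log(1/\delta)$, the smallest bias that can be excluded has exact order $\delta\ell$ for outcomes linear in the disturbances and $\ell^{-1/2}$ for Lipschitz outcomes. These bounds give confidence intervals with coverage on average over the perturbation. Without covariates, the Lipschitz rate cannot be improved by any procedure.

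## 1 Introduction

When outcomes go missing in a randomized experiment, the usual first check is whether they go missing at the same rate in both arms. Martel García (2013, §5.1) gives this practice a causal foundation. If the treatment does not cause attrition, the complete cases identify the average treatment effect among respondents. Under stability, the treatment causes attrition only if the two are dependent. A single test then licenses the complete-case analysis, whatever the rest of the causal graph looks like.

He also warns, in footnote 11, that large effects may nearly offset, so that a small difference in attrition rates need not mean a small problem. This warning applies to every experiment, because a test can only show that the difference is small. This study asks whether the usual reason for believing in stability, that parameters are not finely tuned, also makes *harmful near cancellations* unlikely. It asks for an answer that holds for all graphs at once, as the original license does.

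To pose the question I let an adversary choose the graph and every structural equation, written in terms of independent Gaussian disturbances. Nature then shifts the mean of each disturbance by an independent normal amount with fixed standard deviation. I study the probability that response rates are nearly equal and bounded away from zero while the complete-case contrast is biased.

The study finds that the answer depends on the outcome. With attrition unrestricted, the license is uniformly reliable for a class of bounded outcomes exactly when that class is uniformly noise stable (Theorem 1). For linear outcomes, the bias that can be excluded is nearly proportional to the tolerated difference in attrition rates (Theorem 2). For Lipschitz outcomes it shrinks only logarithmically (Theorem 3). Both rates are sharp, and neither depends on the graph or on the number of hidden variables.

The study also contributes a finite-sample version of the diagnosis, with coverage averaged over the perturbation (Theorem 4). For Lipschitz outcomes, no analysis of assignments, attrition and observed outcomes achieves a better rate.

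## 2 Literature review

Without further assumptions, equal attrition rates leave only worst-case bounds (Horowitz and Manski 2000). They make the arms comparable if the treatment moves everybody's response in the same direction (Lee 2009), but this excludes offsetting effects by assumption. Ghanem, Hirshleifer and Ortiz-Becerra (2023) discuss the limits of comparing rates and develop tests that use baseline outcomes. Ma et al. (2024) obtain minimax rates when the departure from random missingness is bounded. I use neither monotonicity, baseline data, nor such a bound.

Stability, also called faithfulness (Pearl 2009), holds for almost all parameters of discrete networks (Meek 1995) and is typical in much larger classes (Boeken, Forré and Mooij 2026). These results concern exact cancellation. They do not give uniform consistency (Robins et al. 2003), and an undetected weak dependence can produce a large error in a causal estimate (Cornia and Mooij 2014). One remedy is to assume near cancellations away (Zhang and Spirtes 2003; Spirtes and Zhang 2014). Another is to place a prior on weak and strong effects in a parametric model (Bucur, Claassen and Heskes 2017).

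The closest work measures how often near cancellations occur in linear Gaussian models with random coefficients. Uhler et al. (2013) show that, even for trees, the probability that some nonzero partial correlation falls below a fixed threshold tends to one as the graph grows. Their general upper bound has constants and an exponent that depend on the graph. Lin et al. (2014) obtain asymptotics for fixed graphs. I study one test and count only the failures that produce bias. This makes it possible to obtain matching bounds that are uniform over graphs and allow arbitrary nonlinear attrition.

The tools come from elsewhere. Perturbing a worst-case instance is smoothed analysis (Spielman and Teng 2004), and Kalai, Samorodnitsky and Teng (2009) showed that perturbing a product distribution exposes hidden interactions. Noise stability, and its duality with noise sensitivity, are due to Benjamini, Kalai and Schramm (1999). The general upper bound uses an inequality of Kelley and Meka (2022), which builds on Kane (2013). Hermite-function perturbations like those in my lower bounds appear in work on normal mixtures (Kim 2014).

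## 3 Introduction to perturbed attrition models

### 3.1 What is a perturbed model?

Let $Z\in\{0,1\}$ be a randomized treatment given to half of the units. Let $Y^*$ be the latent outcome, which is observed when the attrition indicator $R$ equals zero. Each unit has disturbances $U=\theta+\varepsilon$, where $\varepsilon\sim N(0,I_k)$ is independent of $Z$.

**Definition 1 (Mechanism).** *A mechanism consists of a dimension $k$ and measurable functions $y_0,y_1:\mathbb R^k\to\mathbb R$ and $s_0,s_1:\mathbb R^k\to[0,1]$, with neither $s_z$ zero almost everywhere, such that*

$$Y^*=y_Z(U),\qquad P(R=0\mid Z,U)=s_Z(U).$$

Any acyclic system of structural equations with independent disturbances reduces to this form by substitution, since any real disturbance can be written as a function of a normal one. Attrition may therefore depend on the treatment, on the outcome, and on hidden common causes.

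The mechanism is fixed first, and it may be tuned to deceive at $\theta=0$. The population is then perturbed by drawing

$$\theta\sim N(0,\sigma^2I_k),\qquad 0<\sigma\le1,$$

once for the whole experiment. I write $E_\theta$ and $\operatorname{Cov}_\theta$ for averages over units, and $\Pr$ for probability over $\theta$ and any sample.

### 3.2 What is a false license?

The response rates are $\pi_z=E_\theta s_z$. Put $d=s_1-s_0$. The diagnostic tests whether

$$\Delta(\theta)=\pi_1-\pi_0=E_\theta d$$

is zero. The complete-case contrast, its target, and its bias are

$$\beta=\frac{E_\theta[s_1y_1]}{\pi_1}-\frac{E_\theta[s_0y_0]}{\pi_0},\qquad \mathrm{ATE}_{R=0}=\frac{E_\theta[(s_0+s_1)(y_1-y_0)]}{\pi_0+\pi_1},\qquad b=\beta-\mathrm{ATE}_{R=0}.$$

Fix a minimum acceptable response rate $\kappa\in(0,1/2)$.

**Definition 2 (False-license probability).** *For a class $\mathcal Y$ of outcome functions,*

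$$F_{\mathcal Y}(\delta,\eta)=\sup\ \Pr\big(|\Delta|\le\delta,\ \min(\pi_0,\pi_1)\ge\kappa,\ |b|\ge\eta\big),$$

*where the supremum is over all mechanisms with $y_0,y_1\in\mathcal Y$. The license is* reliable *for $\mathcal Y$ if $F_{\mathcal Y}(\delta,\eta)\to0$ as $\delta\to0$, for every $\eta>0$.*

The functions in a class may have different dimensions. The class Lin contains all functions $a_0+a\cdot u$ with $|a|\le1$. The class Lip contains all functions that are 1-Lipschitz in the Euclidean norm.

Throughout, $\ell(x)=\log x/\log\log x$ for $x\ge16$. The symbols $c,C,\eta_0$ denote positive constants that depend at most on $\sigma$ and $\kappa$, and whose values may change from line to line.

### 3.3 Useful theorems and definitions

I use standard facts about Hermite expansions (O'Donnell 2014, ch. 11). Let $W_j^\theta(f)$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $\varepsilon\mapsto f(\theta+\varepsilon)$. Let $|\nabla^jf|$ be the Frobenius norm of the tensor of $j$th derivatives.

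**(H1)** $W_0^\theta(f)=(E_\theta f)^2$ and $\sum_jW_j^\theta(f)=E_\theta f^2$. If $f$ is 1-Lipschitz, then $\sum_jjW_j^\theta(f)\le1$, so its variance is at most one.

**(H2)** For $|d|\le 1$, we have $W_j^\theta(d)=|\nabla^j\Delta(\theta)|^2/j!$ and $\operatorname{Cov}_\theta(d,a\cdot U)=a\cdot\nabla\Delta(\theta)$. In particular $|\nabla^j\Delta|\le\sqrt{j!}$.

**(H3)** Under the standard normal law, the operator $T_rf(x)=Ef(rx+\sqrt{1-r^2}\,\varepsilon)$ multiplies the degree-$i$ component $f_i$ by $r^i$. Also $E|\nabla^jf|^2/j!=\sum_i\binom ij\|f_i\|^2$.

Write $\tilde f(v)=f(\sqrt{1+\sigma^2}\,v)$ and $\rho=\sigma/\sqrt{1+\sigma^2}$, so that $\rho^2\le1/2$. Then

$$\Delta(\sigma x)=T_\rho\tilde d(x).\tag{1}$$

**Definition 3 (Noise stability).** *For $0<t\le1$, let $\varepsilon_t=(1-t)\varepsilon+\sqrt{1-(1-t)^2}\,\varepsilon'$, where $\varepsilon'$ is an independent copy of $\varepsilon$. Put*

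$$\nu_y(t)=\tfrac12E\big[(y(\theta+\varepsilon)-y(\theta+\varepsilon_t))^2\big],$$

*with the expectation also taken over $\theta$. A class $\mathcal Y$ is uniformly noise stable if $\sup_{y\in\mathcal Y}\nu_y(t)\to0$ as $t\to0$.*

In words, slightly changing all of a unit's disturbances usually changes its outcome little. Lipschitz outcomes and the probit outcomes $1\{a\cdot u>a_0\}$ have this property. By (H3), applied first given $\theta$ and then to the marginal law of $U$,

$$\nu_y(t)=E\sum_j\big(1-(1-t)^j\big)W_j^\theta(y)=E\big[\tilde y\,(\tilde y-T_r\tilde y)\big],\qquad r=1-\frac{t}{1+\sigma^2}.\tag{2}$$

**Lemma 1 (Kelley and Meka 2022, Lemma 1.6 of the arXiv version).** *There is a universal constant $K$ with the following property. Let $p$ be a polynomial of degree at most $D$ on $\mathbb R^k$, let $X\sim N(0,I_k)$, and let $Q>0$. With probability at least $1-KD^3/Q$,*

$$|\nabla^jp(X)|\le Q\,|\nabla^{j-1}p(X)|\quad\text{for all }j\ge1.$$

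## 4 Examples and intuition

In both examples the treatment has no effect, so $y_0=y_1=y$. Response is $s_0=3/4$ and $s_1=3/4+d$, with $|d|\le1/4$. For any mechanism of this form both response rates are at least $1/2$, and

$$b=\operatorname{Cov}_\theta(d,y)/\pi_1.\tag{3}$$

### 4.1 Example 1: A cancellation that perturbation removes

Let $y(u)=u$ and $d(u)=\operatorname{sign}(u)/4$. The treatment retains units with high outcomes and loses units with low ones. At $\theta=0$ the attrition rates are equal, and the bias is about $0.27$ standard deviations.

By (H2) and (3), $b=\Delta'(\theta)/\pi_1$. The bias is proportional to the speed at which a perturbation breaks the cancellation. A large bias thus makes the cancellation fragile, and here $\Pr(|\Delta|\le\delta)=O(\delta/\sigma)$.

### 4.2 Example 2: A cancellation that survives perturbation

Let $y(u)=(1+\sin\omega u)/2$ and $d(u)=(\sin\omega u)/4$. Then

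$$\Delta(\theta)=\tfrac14e^{-\omega^2/2}\sin\omega\theta,$$

while $b\to1/12$ uniformly in $\theta$ as $\omega\to\infty$. Exact cancellation has probability zero. Yet for $\omega=10$ the rates differ by less than $10^{-22}$ in every population.

Both examples have the same graph, $Z\to R\leftarrow U\to Y^*$. Whatever separates them must lie in the structural equations.

## 5 When and how far equal attrition rates can be trusted

I first reduce the bias to a covariance. I then show that a small value of $\Delta$ at a random $\theta$ usually forces all the low-degree components of $d$ to be small. Write $\bar y=(y_0+y_1)/2$ and $\bar\pi=(\pi_0+\pi_1)/2$.

**Lemma 2 (Bias as a covariance).** *Suppose that, at $\theta$, both outcomes have variance at most one, $\min(\pi_0,\pi_1)\ge\kappa$, $|\Delta|\le\kappa^{3/2}\eta/2$, and $|b|\ge\eta$. Then for every integer $m\ge1$,*

$$\frac{\kappa\eta}2\le|\operatorname{Cov}_\theta(d,\bar y)|\le\Big(\sum_{j=1}^mW_j^\theta(d)\Big)^{1/2}+\Big(\sum_{j>m}W_j^\theta(\bar y)\Big)^{1/2}.\tag{4}$$

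*Proof.* Let $M_z=E_\theta[s_zy_z]/\pi_z$. Since $(s_0+s_1)(y_1-y_0)=2s_1y_1-2s_0y_0-2d\bar y$,

$$\bar\pi\,\mathrm{ATE}_{R=0}=\pi_1M_1-\pi_0M_0-E_\theta[d\bar y].$$

Substituting $\pi_1=\bar\pi+\Delta/2$ and $\pi_0=\bar\pi-\Delta/2$ gives

$$\bar\pi b=\operatorname{Cov}_\theta(d,\bar y)-\frac\Delta2\sum_z(M_z-E_\theta y_z).$$

By Cauchy–Schwarz, $|M_z-E_\theta y_z|\le(E_\theta s_z^2)^{1/2}/\pi_z\le\kappa^{-1/2}$. This gives the first inequality. For the second, expand the covariance by degree and apply Cauchy–Schwarz separately to $1\le j\le m$ and to $j>m$. Both $d$ and $\bar y$ have variance at most one. □

**Proposition 1 (Quantitative stability).** *There is a universal constant $K'$ such that, for every $k$, every measurable $d:\mathbb R^k\to[-1,1]$, every integer $m\ge1$, $0<\delta\le1/2$ and $0<\lambda\le1$,*

$$\Pr\Big(|\Delta|\le\delta,\ \sum_{j=1}^mW_j^\theta(d)>\lambda^2\Big)\le\frac{K'}\sigma\,\log^3(1/\delta)\,\Big(\frac\delta\lambda\Big)^{1/m}.$$

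*Proof.* Put $Q=\sigma(\lambda/4\delta)^{1/m}$. If $Q<2$, the right side exceeds one for large $K'$. So assume $Q\ge2$.

Write $\theta=\sigma X$ and $G(x)=\Delta(\sigma x)$. Let $p$ be the Hermite expansion of $G$ truncated at degree $D=\lceil11\log(1/\delta)\rceil$. By (1), (H3) and the binomial theorem,

$$E\sum_{j\ge0}\frac{|\nabla^j(G-p)(X)|^2}{2^j\,j!}=\sum_{i>D}\Big(\frac{3\rho^2}2\Big)^i\|\tilde d_i\|^2\le(3/4)^D\le\delta^3.$$

By Markov's inequality and Lemma 1, outside an event of probability $\delta+KD^3/Q$ the following hold for all $j\ge0$:

$$\frac{|\nabla^j(G-p)(X)|}{\sqrt{j!}}\le2^{j/2}\delta,\qquad|\nabla^jp(X)|\le Q^j|p(X)|.$$

Suppose also that $|\Delta|\le\delta$. Then $|p(X)|\le2\delta$, and (H2) gives

$$\sigma^j\sqrt{W_j^\theta(d)}=\frac{|\nabla^jG(X)|}{\sqrt{j!}}\le2\delta Q^j+2^{j/2}\delta\le3\delta Q^j.$$

Because $Q/\sigma\ge2$, it follows that

$$\sum_{j=1}^mW_j^\theta(d)\le12\delta^2(Q/\sigma)^{2m}<\lambda^2.$$

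The probability in question is therefore at most $\delta+KD^3/Q$. This has the stated form because $D\le13\log(1/\delta)$, $\delta\le(\delta/\lambda)^{1/m}$ and $1/Q\le4(\delta/\lambda)^{1/m}/\sigma$. □

### 5.1 When the license is reliable

**Theorem 1 (Reliability is noise stability).** *Let $\mathcal Y$ be a class of measurable functions with values in $[0,1]$. The license is reliable for $\mathcal Y$ if and only if $\mathcal Y$ is uniformly noise stable.*

*Proof.* ($\Leftarrow$): It suffices to consider $\eta\le1$. Put $\lambda=\kappa\eta/4$ and fix $m$. For small $\delta$, Lemma 2 shows that a false license requires

$$\sum_{j=1}^mW_j^\theta(d)>\lambda^2\qquad\text{or}\qquad\sum_{j>m}W_j^\theta(\bar y)\ge\lambda^2.$$

By Proposition 1, the probability of the first event together with $|\Delta|\le\delta$ tends to zero uniformly over mechanisms.

For $j>m$ we have $1-(1-1/m)^j>1/2$. By (2) and Markov's inequality, the second event has probability at most $2\nu_{\bar y}(1/m)/\lambda^2$. Convexity gives $\nu_{\bar y}\le\max(\nu_{y_0},\nu_{y_1})$. Hence

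$$\limsup_{\delta\to0}F_{\mathcal Y}(\delta,\eta)\le2\lambda^{-2}\sup_{y\in\mathcal Y}\nu_y(1/m).$$

Now let $m\to\infty$.

($\Rightarrow$): Suppose $\mathcal Y$ is not uniformly noise stable. By (2) each $\nu_y$ is nondecreasing. So there is $\gamma\in(0,1)$ such that for every $t\in(0,1]$ some $y\in\mathcal Y$ has $\nu_y(t)>\gamma$.

Given $\delta\le\gamma/16$, choose such a $y$ for $t=\delta^2$. Use the mechanism of Section 4 with

$$\tilde d=(\tilde y-T_r\tilde y)/4,$$

where $r$ is as in (2). Then $|d|\le1/4$. Since $1-r^i\le it$, equation (1) gives

$$E\Delta^2=\frac1{16}\sum_i\rho^{2i}(1-r^i)^2\|\tilde y_i\|^2\le\frac{t^2}{16}\max_i\frac{i^2}{2^i}\le t^2.$$

Thus $\Pr(|\Delta|>\delta)\le\delta^2$.

The quantity $E_\theta[dy]$ is at most $1/4$, and by (2) its mean over $\theta$ exceeds $\gamma/4$. It is therefore at least $\gamma/8$ with probability at least $\gamma/2$. When this happens and $|\Delta|\le\delta$, equation (3) gives $b\ge\gamma/8-\delta\ge\gamma/16$. Consequently

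$$F_{\mathcal Y}(\delta,\gamma/16)\ge\gamma/2-\delta^2,$$

and the license is not reliable. □

**Remark 1 (Regular attrition in place of regular outcomes).** Suppose instead that $s_0$ and $s_1$ belong to a uniformly noise stable class. Split $E_\theta d^2$ into $\Delta^2$, degrees $1$ to $m$, and higher degrees. Since $\nu_d\le2\nu_{s_0}+2\nu_{s_1}$, the first half of the proof shows that

$$\Pr(|\Delta|\le\delta,\ E_\theta d^2\ge\eta)\to0$$

uniformly as $\delta\to0$. When the $s_z$ are indicators, $E_\theta d^2$ is the share of units whose attrition the treatment changes. This is the approximate form of the inference from "treatment and attrition are independent" to "treatment does not cause attrition."

### 5.2 How much bias the license excludes

Both lower bounds below use a family of attrition effects that cancel to high order. Let $H_m(x)=(-1)^me^{x^2}(d/dx)^me^{-x^2}$. For even $m\ge0$ define

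$$d_m(u)=\frac{H_m(\sqrt2\,u)\,e^{-3u^2/2}}{4H_m(0)}.$$

For even $m\ge2$, the number $|H_m(0)|=m!/(m/2)!$ lies between $(m/2)^{m/2}$ and $m^{m/2}$.

**Lemma 3 (High-order cancellation).** *For even $m$:*

1. *$|d_m|\le1$, and $|d_m'|\le2\sqrt m$ if $m\ge2$;*
2. *$E_\theta d_m=\theta^me^{-3\theta^2/8}\big/\big(8\cdot2^{m/2}H_m(0)\big)$;*
3. *if $m\ge6$, then $d_m\le-1/25$ on a subset of $[-1,1]$ of length at least $1/5$.*

The proof is in Appendix A.

**Theorem 2 (Linear outcomes).** *For all $\delta>0$ and $0<\eta\le\eta_0$,*

$$c\min\Big\{1,\frac{\delta\,\ell(1/\eta)}\eta\Big\}\le F_{\rm Lin}(\delta,\eta)\le C\,\frac{\delta\,\ell(1/\eta)}\eta.$$

*Proof. Upper bound.* The bound is trivial for large $C$ unless $\delta\le\kappa^{3/2}\eta/2$, so assume this. Put $\lambda=\kappa\eta/2$ and write $\bar y=a_0+a\cdot u$. By Lemma 2 and (H2), a false license requires $|a\cdot\nabla\Delta|\ge\lambda$. We may therefore assume $a\ne0$.

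Condition on the part of $\theta$ orthogonal to $a$. Let $f(x)$ be $\Delta$ as a function of the remaining coordinate $x\sim N(0,\sigma^2)$. A false license requires $|f(x)|\le\delta$ and $|f'(x)|\ge\lambda$.

Let $N$ be the least positive integer with $\sigma^N/\sqrt{N!}\le\lambda/4$. Then $N\le C\ell(1/\eta)$. On an interval $I$ of length $\sigma$, let $p$ be the Taylor polynomial of $f'$ of degree $N-1$ about the midpoint. By (H2), on $I$,

$$|f'-p|\le\frac{\sqrt{(N+1)!}}{N!}\Big(\frac\sigma2\Big)^N\le\frac\lambda4.$$

So the points of $I$ with $|f'|\ge\lambda$ lie in $\{x\in I:p(x)^2\ge(3\lambda/4)^2\}$. This set has at most $N$ components, because $p^2$ has degree at most $2N-2$. On each component $|f'|\ge\lambda/2$. Hence $f$ is monotone there, and $|f|\le\delta$ on a length of at most $4\delta/\lambda$.

The maxima of the $N(0,\sigma^2)$ density over the intervals $[i\sigma,(i+1)\sigma]$ sum to at most $2/\sigma$. Therefore

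$$F_{\rm Lin}(\delta,\eta)\le\frac{16N\delta}{\sigma\kappa\eta}.$$

*Lower bound.* Let $m$ be the largest even integer with $(3\sqrt{2m}/\sigma)^m\le1/(64\eta)$. For small $\eta$ we have $m\ge6$ and $m\ge c\ell(1/\eta)$.

Let $q(x)=\sum_jq_jx^j$ be the Chebyshev polynomial defined by $q(\cos\phi)=\cos m\phi$. It is even, and $\sum_j|q_j|=|q(\sqrt{-1})|\le3^m$. Put $A=2\eta/m$ and

$$d=8A\sum_{j\text{ even}}q_j\,\sigma^{-j}\,2^{j/2}H_j(0)\,d_j.$$

By Lemma 3,

$$|d|\le8A(3\sqrt{2m}/\sigma)^m\le\tfrac14,\qquad\Delta(\theta)=A\,q(\theta/\sigma)\,e^{-3\theta^2/8}.$$

Use this $d$ in the mechanism of Section 4 with $y(u)=u$, so that $|b|\ge|\Delta'|$.

Write $\theta=\sigma\cos\phi$ with $\pi/3\le\phi\le2\pi/3$, and put $w=\min\{1/2,\delta/A\}$. Whenever $|\cos m\phi|\le w$, we have $|\Delta|\le\delta$ and

$$|\Delta'|=Ae^{-3\theta^2/8}\Big|\frac{m\sin m\phi}{\sigma\sin\phi}-\frac{3\theta}4\cos m\phi\Big|\ge Ae^{-3/32}\Big(\frac{\sqrt3\,m}2-\frac3{16}\Big)\ge\frac{Am}2=\eta.$$

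The range of $\phi$ contains at least $m/6$ periods of $|\cos m\phi|$. In each period the condition holds on a length of at least $2w/m$. The normal law of $\theta$ induces a density of at least $0.3$ on this range. Hence $F_{\rm Lin}(\delta,\eta)\ge w/10$. □

**Theorem 3 (Lipschitz outcomes).** *For all $0<\delta\le1/2$ and $0<\eta\le\eta_0$,*

$$c\min\big\{1,\ \eta^{-1}\delta^{C\eta^2}\big\}\le F_{\rm Lip}(\delta,\eta)\le C\eta^{-6}\delta^{c\eta^2}.$$

*Proof. Upper bound.* If $\delta>\kappa^{3/2}\eta/2$, then $\delta^{c\eta^2}$ is bounded below and the bound is trivial for large $C$. Otherwise put $\lambda=\kappa\eta/4$ and $m=\lceil\lambda^{-2}\rceil$. By (H1),

$$\sum_{j>m}W_j^\theta(\bar y)\le\frac1{m+1}<\lambda^2.$$

With $L=\log(1/\delta)$, Lemma 2 and Proposition 1 give

$$F_{\rm Lip}(\delta,\eta)\le CL^3e^{-L/m}\lambda^{-1/m}.$$

Now $\lambda^{-1/m}\le m^{1/(2m)}\le2$ and $L^3\le Cm^3e^{L/(2m)}$. The bound becomes $Cm^3\delta^{1/(2m)}$, as required.

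*Lower bound.* For even $m\ge6$, define a mechanism $\mathcal M_m$ on $\mathbb R^2$, using $+$ and $-$ for positive and negative parts. If $u_2\le0$, set $s_0=s_1=1$. If $u_2>0$, set $s_1=d_m(u_1)^+$ and $s_0=d_m(u_1)^-$. The outcomes are

$$y_0=0,\qquad y_1=\min\Big\{\frac{d_m(u_1)^-}{2\sqrt m},\ u_2^+\Big\}.$$

Both are 1-Lipschitz by Lemma 3. Since $s_zy_z=0$, every observed outcome is zero, and so $\beta=0$.

The event $\mathcal A=\{|\theta_1|\le1,\ -1\le\theta_2\le0\}$ has probability at least $0.23$. On $\mathcal A$ both response rates are at least $1/2$. By part 3 of Lemma 3, the units with $d_m(U_1)\le-1/25$ and $U_2\ge1$ then form a share bounded below by a universal constant. These units have $s_0y_1\ge1/(1250\sqrt m)$. Together with part 2 of the lemma, this shows that on $\mathcal A$, for a universal $c_0>0$,

$$\mathrm{ATE}_{R=0}\ge\frac{c_0}{\sqrt m},\qquad|\Delta|\le\Big(\frac{|\theta_1|}{\sqrt m}\Big)^m.\tag{5}$$

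Take $m$ to be the largest even integer not exceeding $(c_0/\eta)^2$. The license is false whenever $\mathcal A$ holds and $|\theta_1|\le\sqrt m\,\delta^{1/m}$. This has probability at least $0.23\min\{1,\sqrt m\,\delta^{1/m}\}$. □

Table 1 summarizes the results. For its first row, substitute $\eta=B\delta\ell(1/\delta)$ in Theorem 2, which gives a probability of order $\min\{1,1/B\}$. For the second, substitute $\eta=B\ell(1/\delta)^{-1/2}$ in Theorem 3. The upper bound then tends to zero for large $B$, and the construction gives probability at least $0.23$ for small $B$.

| Outcomes | Reliable? | Smallest $\eta$ with $F(\delta,\eta)\le\alpha$, as $\delta\to0$ |
|---|---|---|
| Linear | Yes | of order $\delta\,\ell(1/\delta)$ |
| Lipschitz | Yes | of order $\ell(1/\delta)^{-1/2}$ |
| Bounded, uniformly noise stable | Yes | tends to zero |
| Bounded, not uniformly noise stable | No | stays positive, for small enough $\alpha$ |

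*Table 1: What nearly equal attrition rates exclude when attrition is unrestricted, for fixed $\sigma$, $\kappa$ and $\alpha<1/20$.*

### 5.3 Diagnosis

Suppose each arm has $n$ units, drawn independently given $\theta$. Let $\hat\pi_z$ be the sample response rates and $\hat\beta$ the difference in observed means. Fix $0<\alpha\le1/20$ and put $h=\sqrt{\log(16/\alpha)/(2n)}$. Choose $\eta_n$ with $F_{\mathcal Y}(4h,\eta_n)\le\alpha/2$.

Grant the license if

$$|\hat\pi_1-\hat\pi_0|\le2h\qquad\text{and}\qquad\min(\hat\pi_0,\hat\pi_1)\ge\kappa+h.$$

In that case report the interval

$$\hat\beta\pm w_n,\qquad w_n=\eta_n+\sqrt{8/(\alpha\kappa^2n)}.$$

Otherwise report the whole line.

**Theorem 4 (Finite-sample diagnosis).** *Let $\mathcal Y$ be Lin, Lip, or a uniformly noise stable class with values in $[0,1]$.*

1. *For every mechanism with outcomes in $\mathcal Y$, the interval covers $\mathrm{ATE}_{R=0}$ with probability at least $1-\alpha$ over $\theta$ and the sample. In the three cases one can take $w_n=O(\ell(n)/\sqrt n)$, $w_n=O(\ell(n)^{-1/2})$ and $w_n=o(1)$, respectively.*
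2. *If $s_0=s_1$, the license is granted with probability at least $1-\alpha$ at every $\theta$ whose response rate is at least $\kappa+2h$.*
3. *Let $n\ge16$, and let $I$ be any interval computed from assignments, attrition and observed outcomes. Suppose $I$ has the coverage in part 1 for Lip. Then there is a mechanism with outcomes in Lip and $s_0=s_1$ under which, with probability at least $1/10$, the response rate is at least $1/2$ and $I$ has length at least $c\,\ell(n)^{-1/2}$.*

*Proof.* By Hoeffding's inequality, at each $\theta$ both sample rates are within $h$ of their means except with probability $\alpha/4$. This proves part 2. It also shows that, outside this exception, a license implies $|\Delta|\le4h$ and $\min(\pi_0,\pi_1)\ge\kappa$. These two conditions occur together with $|b|\ge\eta_n$ with probability at most $\alpha/2$.

Now condition on a $\theta$ with both rates at least $\kappa$, and on response indicators that earn the license. Each arm has at least $\kappa n$ independent observed outcomes, each with variance at most $1/\kappa$. So $\hat\beta$ has mean $\beta$ and variance at most $2/(\kappa^2n)$. By Chebyshev's inequality, $|\hat\beta-\beta|>w_n-\eta_n$ with probability at most $\alpha/4$. The three error probabilities sum to $\alpha$. The orders of $w_n$ follow from Theorems 1–3.

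For part 3, let $m$ be the least even integer with $m\ge6$ and $m^{m/2}\ge100n$. Then $m\le C\ell(n)$. Let $\mathcal N_m$ have zero outcomes and use the response function $s_0$ of $\mathcal M_m$ in both arms.

Under either mechanism all observed outcomes are zero. Given $\theta$, the two laws of the data differ only in the treated arm's response rate. By (5), on $\mathcal A$ their total variation distance is at most $nm^{-m/2}\le0.01$.

Let $\tau(\theta)$ be the value of $\mathrm{ATE}_{R=0}$ under $\mathcal M_m$. Coverage under the two mechanisms implies that, under $\mathcal N_m$,

$$\Pr\big(\mathcal A,\ 0\in I,\ \tau(\theta)\in I\big)\ge0.23-\alpha-(\alpha+0.01)>\tfrac1{10}.$$

On this event $I$ has length at least $c_0/\sqrt m$. □

## 6 Discussion

The guarantees are averages over the perturbation. Example 1 shows that they cannot hold in every population. They also require the mechanism to be fixed independently of $\theta$. They therefore do not cover a survey team that adjusts its effort until the two response rates agree.

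The false-license probability is a joint probability. The chance that a license is false, given that it was granted, is at most this probability divided by the chance of granting it. The conditional chance need not be small if the test can be passed only through cancellation.

Regularity of the outcome refers to the disturbances that are perturbed, and it is a substantive assumption. So is the value of $\sigma$. I have not optimized the constants, and the intervals will be conservative at ordinary sample sizes. For linear outcomes, Theorem 2 shows that the factor $\ell$ is needed by the comparison of rates. I have not shown that every procedure needs it.

Finally, the target throughout is the effect among respondents. Nothing here makes respondents representative of those who left.

## 7 Conclusion

Stability excludes exact cancellation, whereas a test of attrition rates needs protection against near cancellation. Under random shifts of Gaussian disturbances, that protection is available uniformly over causal graphs and attrition mechanisms. For bounded outcomes it is available exactly when the outcomes are uniformly noise stable. It is nearly parametric for linear outcomes and only logarithmic for Lipschitz ones. A researcher who relies on equal attrition rates, and is unwilling to model why units leave, should therefore say how the outcome depends on its hidden causes.

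## A Proof of Lemma 3

Let $g(x)=H_m(x)e^{-x^2/2}/H_m(0)$ and $\omega^2=2m+1$, so that $4d_m(u)=g(\sqrt2u)e^{-u^2/2}$. The function $g$ is even and satisfies Hermite's equation

$$g''+(\omega^2-x^2)g=0,\qquad g(0)=1,\quad g'(0)=0.$$

*Part 1.* The case $m=0$ is immediate, so let $m\ge2$ and $x\ge0$. The quantity $g'^2+(\omega^2-x^2)g^2$ has derivative $-2xg^2$, and is therefore at most $\omega^2$. Thus $|g'|\le\omega$ for $x\le\omega$, and $g^2\le2$ for $x^2\le m$.

For $x\ge\omega$ the equation shows that $g^2$ is convex. It tends to zero, so $gg'\le0$ there. Hence $(g'^2)'=2(x^2-\omega^2)gg'\le0$, and $|g'|\le\omega$ everywhere. For $x^2>m$ this gives $|g|\le1+\omega x\le1+2x^2$.

Consequently $|g(x)|\le2(1+x^2)$ on the whole line. It follows that

$$4|d_m|\le2(1+2u^2)e^{-u^2/2}\le4,$$

$$4|d_m'|\le\sqrt2\,\omega+2|u|(1+2u^2)e^{-u^2/2}\le\sqrt2\,\omega+6\le8\sqrt m.$$

*Part 2.* Integrating by parts $m$ times gives

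$$\int H_m(x)e^{-x^2+tx}\,dx=\sqrt\pi\,t^me^{t^2/4}.$$

Apply this with $x=\sqrt2u$ and $t=\theta/\sqrt2$ to

$$E_\theta d_m=\frac{e^{-\theta^2/2}}{4\sqrt{2\pi}\,H_m(0)}\int H_m(\sqrt2u)\,e^{-2u^2+\theta u}\,du.$$

*Part 3.* Variation of constants gives

$$g(x)=\cos\omega x+\frac1\omega\int_0^x\sin(\omega(x-t))\,t^2g(t)\,dt.$$

For $|x|\le1$ the second term is at most $\sqrt2/(3\omega)<1/4$ in absolute value. So $g\le-1/4$ wherever $\cos\omega x\le-1/2$.

For $m\ge6$ we have $\omega>\pi$, so whole periods of the cosine cover at least half of $[-1,1]$. The condition holds on one third of each period, and hence on a length of at least $1/3$. In the variable $u=x/\sqrt2$, this set has length at least $1/(3\sqrt2)>1/5$. On it $d_m\le-e^{-1/4}/16<-1/25$. □
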